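# Exact generic convergence orders of the row-cyclic Jacobi method and of block-Jacobi joint diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of convergence per sweep of two Jacobi methods for $m\times m$ matrices, $m\ge3$, in exact arithmetic. For almost every real symmetric matrix, the row-cyclic eigenvalue method has order exactly $\rho_m$, an explicit algebraic integer equal to $2^{m/(m-2)}-O(2^{-m/2})$. For noise-free joint diagonalization by block-Jacobi sweeps with Newton steps on the oblique manifold, we find the local order for every cyclic ordering and almost all data and starting points. With at least two matrices and generic mixing it is $2$. With at least $m$ matrices and orthogonal mixing it is $\min\{3,\rho\}$, where $\rho>2$ is a nonlinear eigenvalue of the ordering. Finally, for almost every start near a diagonal matrix with distinct entries, the eigenvalue method has order at most $2+o(1)$ as $m\to\infty$, uniformly over all cyclic orderings.

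**Keywords:** Jacobi algorithms, order of convergence, pivot orderings, manifold optimization, joint diagonalization.

## 1 Introduction

Jacobi's method [1] diagonalizes a symmetric matrix by plane rotations. Its standard, row-cyclic form converges for every matrix [2], and for simple eigenvalues the convergence is ultimately at least quadratic [3–5]. Later work sharpened the constants and treated multiple eigenvalues, blocks and further pivot strategies, cf. [6, 7]. Mascarenhas [8] exploited the fact that different entries decay at different speeds. By visiting some pivots twice, he obtained the order $3^{4/5}\approx2.41$ per sweep, see also [9]. These results guarantee a certain speed. To our knowledge, the actual order has not been determined for general $m$, even for the row-cyclic method.

The same question arises in joint matrix diagonalization (JMD), where Jacobi methods are a common tool for signal separation [10, 11]. Kleinsteuber and Shen [12] proved that block-Jacobi methods with Newton steps converge locally quadratically if the search spaces are orthogonal with respect to a nondegenerate Hessian. They applied this to non-unitary JMD on the oblique manifold.

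Let $e_k\to0$ be the error after $k$ sweeps. We call the lower and upper limits of $(\log(1/e_k))^{1/k}$ the *lower* and *upper order*, and speak of the *order* if they agree. We associate a number $\rho(\mathcal O)>2$ with every cyclic ordering $\mathcal O$ on $m\geq3$ indices and prove the following, in exact arithmetic.

- For almost every real symmetric matrix, the row-cyclic method has an explicit order $\rho_m$ (Theorem 3). The matrix need not be close to diagonal. The values for $m=3,4,5,6$ are approximately $4.24,\ 3.38,\ 2.93,\ 2.73$.
- For noise-free data and any $\mathcal O$, the JMD algorithm of [12] generically has local order exactly $2$, given at least two matrices. After whitening, and given at least $m$ matrices, its generic local order is exactly $\min\{3,\rho(\mathcal O)\}$ (Theorem 2).
- For generic starts near a diagonal matrix with distinct entries, the upper order of the eigenvalue method tends to $2$ with $m$, uniformly in $\mathcal O$ (Theorem 4). A gain independent of $m$, as in [8], is therefore impossible with a cyclic ordering.

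The difficult part is to show that a method is not faster than predicted, since leading terms could cancel in any of infinitely many sweeps. We construct particular data, possibly complex or singular, for which this never happens. Plurisubharmonicity then transfers the conclusion to almost all real data.

## 2 Jacobi-type methods with sign symmetry

Let $m\ge3$, and let $\mathcal E$ be the set of the $N=\binom m2$ unordered pairs $pq$ in $\{1,\dots,m\}$. A *cyclic ordering* $\mathcal O$ is a list containing each pair once. A *metric* is a positive vector $d\in\mathbb R^{\mathcal E}$ that satisfies the triangle inequalities.

### 2.1 A sweep on metrics

In the spirit of [8], we give each pair its own exponent. For a positive vector $d$, let $U_{pq}$ perform the replacement

$$d_{pq}\leftarrow\min_{r\ne p,q}(d_{pr}+d_{rq}).\tag{1}$$

It maps metrics to metrics and does not decrease them. Let $U$ be the composition of these maps along $\mathcal O$. It is continuous, monotone and positively homogeneous. Hence $c_k:=\min_e(U^k\mathbf 1)_e$ satisfies $c_{k+l}\ge c_kc_l$, and clearly $2^k\le c_k\le2^{Nk}$. We define

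$$\rho(\mathcal O):=\lim_k c_k^{1/k}=\sup_k c_k^{1/k}.$$

Call $(\sigma,w)$, with $w$ positive, *feasible* if the values $a,b,c$ of $w$ on each triangle, listed in the order $\mathcal O$, satisfy

$$a\le(b+c)/\sigma,\qquad b\le a+c/\sigma,\qquad c\le a+b.\tag{2}$$

The equation $Uw=\sigma w$ says that each $w_e$ is the smallest of the bounds that (2) imposes on it.

**Lemma 1.** *Let $\rho=\rho(\mathcal O)$.*

*(a) There is a metric $w$ with $Uw=\rho w$ and $\max w\le16\min w$. No other eigenvalue has a positive eigenvector, and $\rho$ is an algebraic integer.*

*(b) We have $\rho\ge2^{N/(N-1)}$, and $\max_{\mathcal O}\rho(\mathcal O)\to2$ as $m\to\infty$.*

*Proof.* If $(\sigma,w)$ is feasible, induction along the sweep gives $Uw\ge\sigma w$, and so $\sigma\le\rho$. Conversely, $Uy\ge\sigma y$ implies that $(\sigma,Uy)$ is feasible. This applies to $\sigma=c_k^{1/k}$ and $y=\max_{0\le j<k}\sigma^{-j}U^j\mathbf 1$.

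For $\sigma\ge2$, (2) shows that $w$ is a metric, and it yields $a\le2b$, $b\le3a$, $a\le3c/2$ and $b\le2c$. Entries in a triangle thus have ratio at most $4$, and any two entries have ratio at most $16$. By compactness, some $(\rho,y)$ is feasible. The vectors $\rho^{-k}U^ky$ are feasible for $\rho$ and nondecreasing in $k$. Their smallest entries are at most $\max y$, so they converge to an eigenvector $w$.

Comparing a positive eigenvector with multiples of $\mathbf 1$ proves uniqueness of the eigenvalue. Fixing a minimizer in each step (1) exhibits $\rho$ as an eigenvalue of an integer matrix.

For (b), give the $j$-th pair the value $2^{j/(N-1)}$ and let $\sigma=2^{N/(N-1)}$. Each term of $a,b,c,\sigma a,\sigma b$ is at least $\sigma/2$ times its predecessor, which implies (2). Finally, normalize $\min w=1$ and colour $e$ by $\lfloor\log_{1+\epsilon}w_e\rfloor$. The number of colours depends only on $\epsilon$. For large $m$, Ramsey's theorem [13] gives a monochromatic triangle, and (2) gives $\rho\le2(1+\epsilon)$. ∎

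### 2.2 Convergence faster than quadratic

We use the setting of [12]. Let $f$ be a smooth function on a manifold $M$, with a local minimum $x^*$ at which the Hessian is nondegenerate. Let $\mu_x\colon V\to M$ be local parametrizations, smooth in $x$, with $\mu_x(0)=x$ and $V=\bigoplus_{e\in\mathcal E}V_e$.

**Algorithm 1** *One sweep $s$ in the ordering $\mathcal O$*

> FOR each pair $e$, in the order $\mathcal O$, DO
>
> STEP 1. Let $\varphi_x$ be the restriction of $f\circ\mu_x$ to $V_e$. Let $t^*$ be its local minimum near $0$ (*exact step*), or let $t^*=-\mathsf H_{\varphi_x}(0)^{-1}\nabla\varphi_x(0)$ (*Newton step*).
>
> STEP 2. Replace $x$ by $\mu_x(t^*)$.

Let $\eta\in\{\pm1\}^m$ act on $V_{pq}$ by the factor $\eta_p\eta_q$. We assume the following near $x^*$.

- **(S)** The group $\{\pm1\}^m$ acts smoothly on $M$ and fixes $x^*$, with $f(\eta x)=f(x)$ and $\mu_{\eta x}(\eta v)=\eta\mu_x(v)$.
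- **(L)** If $v\in V_e$ is small and $y=\mu_x(v)$, then $T_v\mu_x(V_e)=T_0\mu_y(V_e)$.

**Theorem 1.** *Assume (S) and (L). From every start sufficiently close to $x^*$, the iterates converge to $x^*$ with lower order at least $\sigma$. Here $\sigma=\rho(\mathcal O)$ for exact steps and $\sigma=\min\{3,\rho(\mathcal O)\}$ for Newton steps.*

*Proof.* We work in the chart $z=\mu_{x^*}^{-1}(x)$, where the action is linear. A smooth vector-valued function $g$ has *type $pq$* if $g(\eta z)=\eta_p\eta_qg(z)$. We claim that near $0$ such a function satisfies

$$\|g(z)\|\le C\sum_{\pi}\prod_{e\in\pi}\|z_e\|,\tag{3}$$

where $\pi$ runs over the simple paths from $p$ to $q$.

Let $z_F$ retain only the components in $F\subset\mathcal E$. Then $g(z)=\sum_F\Delta_F$, where

$$\Delta_F=\sum_{F'\subset F}(-1)^{|F\setminus F'|}g(z_{F'})=O\Big(\prod_{e\in F}\|z_e\|\Big).$$

Suppose that $F$ does not connect $p$ to $q$. Changing signs on the connected component of $p$ fixes each $z_{F'}$ and negates $g$. Hence $\Delta_F=0$, which proves (3).

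Take $w$ from Lemma 1 and put $\varepsilon=|z|_w:=\max_e\|z_e\|^{1/w_e}$ at the start of a sweep. During the sweep, let $d_e=\sigma w_e$ if $e$ has been processed, and $d_e=w_e$ otherwise. Since $(\sigma,w)$ is feasible, just before the step at $pq$ we have

$$\sigma w_{pq}\le D:=\min_r(d_{pr}+d_{rq}).$$

In particular $d$ remains a metric. We show inductively that $z_e=O(\varepsilon^{d_e})$ for all $e$.

The step $z\mapsto z'$ at $pq$ is smooth and equivariant. By (3), it preserves all the existing bounds. The function $g(z)=\nabla\varphi_z(0)$ has type $pq$, and its derivative in $z_{pq}$ at $0$ is a diagonal block of the positive definite Hessian. Applying (3) to $z'$ with its $pq$-component deleted gives

$$\|z'_{pq}\|\le C\|g(z')\|+O(\varepsilon^D).$$

By (L), $\|g(z')\|\le C\|\nabla\varphi_z(t^*)\|$. This vanishes for an exact step. For a Newton step it is $O(\|\varphi_z'''(0)\|\|t^*\|^2+\|t^*\|^3)$. Both $t^*$ and $\varphi_z'''(0)$ have type $pq$, so this is $O(\varepsilon^{3w_{pq}})$.

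In either case $z'_{pq}=O(\varepsilon^{\sigma w_{pq}})$. Thus $|s(z)|_w\le C|z|_w^\sigma$, and the theorem follows. ∎

*Remark 1.* The spaces $V_e$ carry distinct characters of the sign group. Hence (S) implies the Hessian orthogonality required in [12], without any computation of the Hessian.

### 2.3 From one slow example to almost all data

Plurisubharmonic functions are an established tool for studying attraction rates in complex dynamics, cf. [14]. We need a version with parameters and a conclusion about real points.

Let $P\subset\mathbb C^a$ be open and connected. Let $s_\xi(z)\in\mathbb C^b$ be holomorphic in $(\xi,z)$ near $P\times\{0\}$, with $s_\xi(z)=O(\|z\|^2)$ in the maximum norm. Call $\xi$ *$\sigma$-slow* if, for every small $r>0$, the sequence $\sup_{\|z\|\le r}\|s_\xi^k(z)\|$ has upper order at most $\sigma$. This holds, in particular, if one orbit converges to $0$ with upper order at most $\sigma$.

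**Lemma 2.** *If some $\xi_0\in P$ is $\sigma$-slow, then for almost every real $(\xi,z)$ in a neighbourhood of $P\times\{0\}$, the orbit $s_\xi^k(z)$ has upper order at most $\sigma$.*

*Proof.* Let $P'\Subset P$ be a domain containing $\xi_0$. Choose a small $r<1/2$ such that $\|s_\xi(z)\|\le\|z\|/2$ on $\Omega=P'\times\{\|z\|<2r\}$. Put

$$b_k=-\log\sup_{\|z\|\le r}\|s_{\xi_0}^k(z)\|,\qquad u_k(\xi,z)=b_k^{-1}\log\|s_\xi^k(z)\|.$$

The $u_k$ are negative and plurisubharmonic on $\Omega$, with maximum $-1$ on a fixed compact set. A sequence of negative subharmonic functions on a domain either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ [15, Theorem 4.1.9]. Applied to subsequences, this shows that $(u_k)$ is bounded in $L^1_{\rm loc}(\Omega)$.

Around a real point of $\Omega$, take a product of small upper half-discs and a closed ball in its interior. The ball contains points $\zeta_k$ with $u_k(\zeta_k)\ge-C$. Seen from this ball, the harmonic measure of each half-disc has density bounded below on the middle half of the diameter. Let $I$ be the product of these middle halves. Using subharmonicity in each variable and $u_k\le0$, we obtain

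$$-C\le u_k(\zeta_k)\le c\int_Iu_k$$

with $c>0$ independent of $k$. Hence $\sum k^{-2}|u_k|<\infty$ almost everywhere on $I$. At such points, $-\log\|s_\xi^k(z)\|\le k^2b_k$ for large $k$. Exhausting $P$ by domains $P'$ completes the proof. ∎

## 3 Application to signal separation

Let $C_i=A\Lambda_iA^\top$ for $i=1,\dots,n$, with $A\in Gl(m)$ and real diagonal $\Lambda_i$. Let $L\in\mathbb R^{n\times m}$ have the diagonals of the $\Lambda_i$ as its rows. The algorithm of [12] minimizes

$$f(X)=\tfrac14\sum_i\|\operatorname{off}(X^\top C_iX)\|_F^2$$

over the invertible matrices with unit columns, where $\operatorname{off}$ deletes the diagonal. It is Algorithm 1 with Newton steps. The space $V_{pq}$ consists of the matrices supported on $(p,q)$ and $(q,p)$, and $\mu_X(Z)$ is $X(I+Z)$ with normalized columns. Normalizing the columns of $B=A^{-\top}$ gives a minimum $X^*$.

If a positive definite matrix $C_0=A\Delta A^\top$ with diagonal $\Delta$ is known, one may replace $C_i$ by $C_0^{-1/2}C_iC_0^{-1/2}$. After this *whitening*, the mixing matrix can be taken to be orthogonal.

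**Theorem 2.** *Let $\mathcal O$ be any cyclic ordering.*

*(a) If $n\ge2$, then for almost every $(A,L)$ and almost every start near $X^*$, the order is exactly $2$.*

*(b) If $A$ is orthogonal and $n\ge m$, then for almost every $L$ and almost every start near $X^*$, the order is exactly $\min\{3,\rho(\mathcal O)\}$.*

*Proof.* Write $X$, up to column scaling, as $BY$ with $Y=I+E$ and $E$ zero on the diagonal. Put $G=L^\top L$, $\Gamma=B^\top B$ and $\langle u,v\rangle=u^\top Gv$. In terms of the columns $y_p$ and the entrywise product $\circ$,

$$f=\frac12\sum_{p<q}\frac{\langle y_p\circ y_q,\,y_p\circ y_q\rangle}{(y_p^\top\Gamma y_p)(y_q^\top\Gamma y_q)},\qquad y_p\circ y_q=E_{pq}e_p+E_{qp}e_q+\sum_{r\ne p,q}E_{rp}E_{rq}e_r.\tag{4}$$

Newton steps are invariant under linear changes of variables. A step therefore replaces $Y$ by $Y(I+Z)$, where $Z\in V_{pq}$ is the Newton step for (4), and rescales the columns to restore the unit diagonal.

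The Hessian at $E=0$ is block diagonal. Its blocks are the principal $2\times2$ submatrices $G_{[pq]}$, divided by $\Gamma_{pp}\Gamma_{qq}$. On the connected set of complex parameters with all $\Gamma_{pp}\ne0$ and all $\det G_{[pq]}\ne0$, each step is holomorphic near $E=0$. Its derivative at $0$ deletes $E_{pq}$ and $E_{qp}$, so the sweep is $O(\|E\|^2)$. This gives the lower bound in (a), as in [12].

If $\Gamma=I$, then (S) holds for $Y\mapsto\operatorname{diag}(\eta)Y\operatorname{diag}(\eta)$. Condition (L) holds because a step moves two columns within their span. Theorem 1 gives the lower bound in (b). By Lemma 2, each upper bound requires only one slow parameter.

*The bounds 2 and 3.* Let $L$ have pairwise independent real unit columns. Let $K=e_1e_2^\top+e_2e_1^\top$, $\Gamma=I+\gamma K$ with $|\gamma|<1$, and $Y=I+(\tanh v)K$. By the sign symmetry in the indices $3,\dots,m$, only the step at $12$ is nonzero. By the symmetry between $1$ and $2$, it has the form $Z=tK$.

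This step replaces $v$ by $v+\operatorname{artanh}t$. The cost is a nonzero multiple of $h(v)=(\tanh2v)^2/(1+\gamma\tanh2v)^2$, so $t=-h'(v)/h''(v)$. The new value of $v$ is $-6\gamma v^2+O(v^3)$, and for $\gamma=0$ it is $-11v^3+O(v^5)$. We obtain a $2$-slow parameter for (a) and a $3$-slow parameter for (b).

*The bound $\rho(\mathcal O)$.* Let $\Gamma=I$. By (4), the gradient of the restricted cost is

$$G_{[pq]}\binom{E_{pq}}{E_{qp}}+\binom{\Psi_{pq}(E)}{\Psi_{qp}(E)}+O(\|E\|^3),$$

where

$$\Psi_{pq}(E)=\sum_{r\ne p,q}\Big(G_{pr}E_{rp}E_{rq}+\langle E_{rp}e_r+E_{pr}e_p,\ E_{rq}e_r+E_{qr}e_q\rangle\Big).$$

The Hessian of the restricted cost is invariant under the sign group, so it equals $G_{[pq]}+O(\|E\|^2)$.

Now let $G$ have diagonal entries $1$ and off-diagonal entries $\delta-1$, and rescale $E=\delta F$. The matrix $\delta G_{[pq]}^{-1}$ is holomorphic at $\delta=0$, where it equals the orthogonal projection $\Pi$ onto the line through $(1,1)^\top$. Consequently, $Z/\delta$ is holomorphic in $(\delta,F)$ near $(0,0)$, and

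$$\frac1\delta\binom{Z_{pq}}{Z_{qp}}=-\binom{F_{pq}}{F_{qp}}-\Pi\binom{\Psi_{pq}(F)}{\Psi_{qp}(F)}+O(\delta).$$

The new $F$ is $F+Z/\delta+O(\delta)$. The rescaled sweep thus extends holomorphically to $\delta=0$ and is $O(\|F\|^2)$. At $\delta=0$ and for symmetric $F$, the step is

$$F_{pq}=F_{qp}\leftarrow3\sum_{r\ne p,q}F_{pr}F_{rq},$$

with all other entries unchanged.

Start this recursion with all off-diagonal entries equal to a small $\varepsilon>0$. After $k$ sweeps, $F_e\ge\varepsilon^{(U^k\mathbf 1)_e}$, and so $\|F\|\ge\varepsilon^{c_k}$. Hence $\delta=0$ is $\rho(\mathcal O)$-slow. By Lemma 2, so is some small $\delta\ne0$. Since $n\ge m$, the corresponding $G$ equals $L^\top L$ for a complex $n\times m$ matrix $L$. This is the required slow parameter. ∎

## 4 Application to the symmetric eigenvalue problem

In this section $A=(a_{pq})$ denotes a symmetric matrix. The Jacobi rotation at $pq$ has the angle $|\theta|\le\pi/4$ given by $\tan2\theta=2a_{pq}/(a_{pp}-a_{qq})$. If $a_{pp}=a_{qq}$, we take $\theta=\frac\pi4\operatorname{sign}a_{pq}$. The rotation annihilates $a_{pq}$ and replaces $(a_{pr},a_{qr})$ by

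$$(a_{pr}\cos\theta+a_{qr}\sin\theta,\ \ a_{qr}\cos\theta-a_{pr}\sin\theta).\tag{5}$$

Near a diagonal matrix $\Lambda$ with distinct entries, this is the exact step for $f(X)=\|\operatorname{off}(X^\top\Lambda X)\|_F^2$ on $SO(m)$, with $\mu_X(Z)=X\exp Z$. Conditions (S) and (L) hold, with sign matrices acting by conjugation. By Theorem 1, $\|\operatorname{off}(A)\|_F$ has lower order at least $\rho(\mathcal O)$.

### 4.1 Leading coefficients

Near complex diagonal matrices with distinct entries, the eigenvalues $\lambda$ and the off-diagonal entries $a$ are holomorphic coordinates. The sweep becomes a family $s_\lambda(a)$ as in Section 2.3, over the connected set of all $\lambda\in\mathbb C^m$ with distinct entries.

Start with $a_e=\alpha_e\varepsilon^{d_e}$, where $d$ is a metric and $\varepsilon\downarrow0$. By (5), the relations $a_e=(\alpha_e+o(1))\varepsilon^{d_e}$ persist under the following update at $pq$. First, for both orientations of the pair,

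$$\alpha_{pr}\leftarrow\alpha_{pr}+\frac{\alpha_{pq}\alpha_{qr}}{\lambda_p-\lambda_q}\qquad\text{whenever }d_{pr}=d_{pq}+d_{qr}.\tag{6}$$

Then $\alpha_{pq}\leftarrow0$ and $d\leftarrow U_{pq}d$. When $d_{pr}=d_{pq}+d_{qr}$, we say that $q$ *splits* $pr$.

**Lemma 3.** *Suppose that initially all $|\alpha_e|\le1$, and that after every sweep some $|\alpha_e|\ge1$. Then $\lambda$ is $\rho(\mathcal O)$-slow. The same holds for the restriction of the sweep to an invariant coordinate subspace containing the initial $\alpha$.*

*Proof.* Write $\rho=\rho(\mathcal O)$. After $k$ sweeps, $\alpha_e$ is the sum of the Taylor terms of $(s_\lambda^k)_e$ of $d$-weighted degree $(U^kd)_e$, evaluated at the initial $\alpha$. By Lemma 1, these terms have ordinary degree at most $C\rho^k$. Cauchy's inequalities give, for small $r$,

$$1\le(C\rho^k+1)^N\,r^{-C\rho^k}\sup_{\|a\|\le r}\|s_\lambda^k(a)\|.$$

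This proves the claim. The same argument applies on the subspace. ∎

### 4.2 The row-cyclic method

The row-cyclic ordering is $12,13,\dots,1m,23,\dots,(m-1)m$. Let $\ell=\lfloor m/2\rfloor$. For $1<\beta<2$ put

$$\kappa=\beta^{1/(m-2)},\qquad g_1=1,\qquad g_{i+1}=\beta g_i-1\quad(1\le i\le\ell),$$

and consider the condition

$$\kappa^{2\ell+2-m}g_{\ell+1}=g_{m-\ell-1},\qquad g_{\ell+1}>0.\tag{7}$$

**Theorem 3.** *Let $m\ge3$. Condition (7) has exactly one solution $\beta\in(1,2)$. For Lebesgue-almost every real symmetric $m\times m$ matrix, the matrix $A_k$ obtained after $k$ row-cyclic sweeps satisfies*

$$\lim_{k\to\infty}\big(-\log\|\operatorname{off}(A_k)\|_F\big)^{1/k}=\rho_m:=\beta^{m/(m-2)}.$$

*The number $\rho_m$ is an algebraic integer greater than $2$, and $\rho_m=2^{m/(m-2)}-O(2^{-m/2})$.*

*Proof.* We rearrange the rotations, compute the eigenvector of $U$, exclude cancellation, and finally remove the restriction to nearly diagonal matrices.

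*Step 1: rearrangement.* Rotations at disjoint pairs commute. As in [16], we may perform the rotation at $pq$ in sweep $k=0,1,\dots$ at time $p+q+km$, since this preserves the order of intersecting pairs. At each time $t\ge m+1$, the pairs treated form the matching

$$J_t=\{pq:\ p+q\equiv t\pmod m\}.$$

Let $\tilde A_k$ be the matrix after time $km+1$. Rotations do not increase the off-norm, so

$$\|\operatorname{off}(\tilde A_{k+1})\|_F\le\|\operatorname{off}(A_k)\|_F\le\|\operatorname{off}(\tilde A_k)\|_F.\tag{8}$$

Let $\Sigma(J)$ be the space of symmetric matrices vanishing on $J$. We study the ordering $\mathcal O=(J_2,\dots,J_{m+1})$, whose sweep maps $\Sigma(J_1)$ to itself. Matrix indices are now read modulo $m$.

*Step 2: the eigenvector.* The polynomial $g_{\ell+1}$ is nonpositive at $\beta=1$ and equals $1$ at $\beta=2$. Wherever it is nonnegative, $g_1,\dots,g_\ell$ are positive. At its largest zero in $[1,2]$, the left side of the equation in (7) is smaller than the right side. At $\beta=2$ it is larger. Hence a solution exists, and we fix one.

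Put $h_i=\kappa^ig_i$. By (7), we can extend $h$ and $g$ to $1\le i\le m-1$ so that $h_i=h_{m-i}$. The ratios $u_i=g_{i+1}/g_i$ then satisfy $u_iu_{m-1-i}=\kappa^{-2}$. For $i\le\ell$,

$$g_i-g_{i+1}=(2-\beta)\beta^{i-1}>0,\qquad u_i=\beta-1/g_i,\tag{9}$$

so $1>u_1>\dots>u_\ell$. Together these facts give

$$\kappa^{-2}<u_i<1\quad(1\le i\le m-2),\qquad u_\ell^2\le\kappa^{-2}.\tag{10}$$

We claim that for $i,j\ge1$ with $i+j\le m-1$,

$$\beta g_i\le\kappa^{2j-2}(g_{i+j}+g_j),\quad\text{with equality exactly if }j=1\text{ and }i\le\ell.\tag{11}$$

By (10), the right side increases strictly in $j$. For $j=1$ and $i\le\ell$, equality is the recursion for $g$. For $i>\ell$,

$$\beta g_i-g_{i+1}=g_i(\beta-u_i)<g_\ell u_\ell(\beta-u_\ell^2)\le g_\ell(\beta-u_\ell)=1.$$

The last inequality is equivalent to $(1-u_\ell)(\beta-u_\ell-u_\ell^2)\ge0$, which holds because $\beta-u_\ell=1/g_\ell\ge1$. This proves (11).

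Define $d^{(t)}_{pq}=\kappa^Th_i$, where $i\equiv q-p$ and $T$ is the first integer greater than $t$ with $T\equiv p+q$. For $pq\in J_t$ and a third index $r$, name the endpoints so that $q=p+i$ and $r=q+j$ with $i+j\le m-1$. The inequality $d^{(t)}_{pq}\le d^{(t-1)}_{pr}+d^{(t-1)}_{rq}$ reads

$$\kappa^{t+m}h_i\le\kappa^{t+j}h_{i+j}+\kappa^{t+i+j}h_j,$$

which is (11). Every pair has an orientation with $i\le\ell$, so the updates (1) on $J_t$ turn $d^{(t-1)}$ into $d^{(t)}$.

Since $d^{(t+m)}=\kappa^md^{(t)}$, Lemma 1 gives $\rho(\mathcal O)=\kappa^m=\rho_m$. Thus $\beta$ is unique, and $\rho_m$ is an algebraic integer greater than $2$. Moreover $\beta=1+u_1>1+\kappa^{-2}=2-O(1/m)$. Now (9) gives $2-\beta<\beta^{1-\ell}=O(2^{-m/2})$, which proves the asymptotic formula.

*Step 3: no cancellation.* By (11), a pair in $J_t$ is split in $d^{(t)}$ only by $q+1$, where $q=p+i$ and $i\le\ell$. This splitting disappears at time $t+1$, when $\{p,q+1\}$ is treated. Since distances never decrease, no pair outside $J_t$ is split in $d^{(t)}$.

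Suppose that $\alpha$ vanishes on $J_t$. By (6), time $t+1$ sets it to zero on $J_{t+1}$ and assigns

$$\alpha_{pq}=\frac{\alpha_{p,q+1}\,\alpha_{q,q+1}}{\lambda_p-\lambda_{q+1}}\qquad(pq\in J_t,\ q=p+i,\ i\le\ell).\tag{12}$$

Nothing else changes, and neither pair in the numerator lies in $J_t$. If $i=m/2$, both orientations contribute and the two terms are added.

Choose distinct $\lambda_p\in[-\frac12,\frac12]$. Start with $\alpha=0$ on $J_1$ and $\alpha=\pm1$ elsewhere. For odd $m$, (12) shows that $|\alpha_e|\ge1$ off $J_t$ at every time $t$.

For $m=2\ell$, fix signs with $\eta_{p+\ell}=-\eta_p$ and require in addition

$$\lambda_{p+\ell}=-\lambda_p,\qquad\alpha_{p+\ell,q+\ell}=-\eta_p\eta_q\alpha_{pq}.\tag{13}$$

These conditions are consistent, because the factor $-\eta_p\eta_q$ is invariant under the shift by $\ell$ and equals $1$ for $q=p+\ell$. Under (13), shifting $p$ and $q$ by $\ell$ multiplies the right side of (12) by $-\eta_p\eta_q$. Hence (13) is preserved, and the two terms for $i=m/2$ are equal. Again $|\alpha_e|\ge1$ off $J_t$.

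By Lemmas 2 and 3 and Theorem 1, the real diagonal matrices with distinct entries have a neighbourhood in $\Sigma(J_1)$ in which all orbits starting outside a null set $\mathcal N$ have order $\rho_m$.

*Step 4: almost every orbit avoids $\mathcal N$.* We show that preimages of null sets under $A\mapsto\tilde A_k\in\Sigma(J_1)$ are null. For a matching $J$, let $\mathfrak t(J)$ be the space of skew-symmetric matrices supported on $J$.

Where $a_{pp}\ne a_{qq}$ for all $pq\in J'$, the rotations on a matching $J'$ define a submersion from the symmetric matrices to $\Sigma(J')$. Its derivative annihilates $[A,Z]$ for $Z\in\mathfrak t(J')$. Its restriction to $\Sigma(J)$ is therefore a submersion if $Z\mapsto([A,Z]_e)_{e\in J}$ is onto.

Let $J$ and $J'$ be the sets of pairs $1\le p<q\le m$ with sums equal to $t$ and $t+1$, where $2\le t\le m$. For $pq\in J$,

$$[A,Z]_{pq}=a_{p,p+1}Z_{p+1,q}-a_{q,q+1}Z_{p,q+1}.$$

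This system is triangular. It is onto if the entries $a_{q,q+1}$ that occur are nonzero, which is true almost everywhere on $\Sigma(J)$. This treats all steps up to time $m+1$. The last of them leads from $\Sigma(J_0)$ to $\Sigma(J_1)$. For odd $m$, cyclic relabelling turns it into any later step.

For $m=2\ell$, it suffices by relabelling to treat the double step $\Phi\colon\Sigma(J_{-1})\to\Sigma(J_1)$. Write $A=QBQ^\top$ and $B=Q'\Phi(A)Q'^\top$, with $Q\in\exp\mathfrak t(J_0)$ and $Q'\in\exp\mathfrak t(J_1)$. These matrices are semialgebraic functions of $A$, hence analytic off a null set. Differentiating shows that every vector in the kernel of $D\Phi$ has the form $Q[B,Z+W]Q^\top$, where $Z\in\mathfrak t(J_1)$, $W\in\mathfrak t(J_0)$ and

$$[B,Z]\in\Sigma(J_0),\qquad Q[B,Z+W]Q^\top\in\Sigma(J_{-1}).\tag{14}$$

These are $m-1$ linear equations in $m-1$ unknowns.

The pairs $(Q,B)$ with $B\in\Sigma(J_0)$ and $QBQ^\top\in\Sigma(J_{-1})$ form a vector bundle over the torus $\exp\mathfrak t(J_0)$. Indeed, the two conditions concern the diagonal and the off-diagonal blocks determined by $J_0$, respectively, so they are independent. This bundle is a connected analytic manifold of the same dimension as $\Sigma(J_{-1})$. If (14) is nonsingular at one of its points, it is singular only on a null set, whose image under $(Q,B)\mapsto QBQ^\top$ is null.

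To find such a point, let $Q$ rotate by $\pi/2$ in all planes of $J_0$. It exchanges $p$ and $-p$ up to sign, so the second condition in (14) becomes $[B,Z+W]\in\Sigma(J_1)$. Let the symmetric matrix $B$ have $b_{11}=1$, $b_{p,p+1}=1$ for $p\not\equiv0,\ell$, and no other nonzero entries. Then $B\in\Sigma(J_0)\cap\Sigma(J_1)$. With $z_j=Z_{j,1-j}$, $w_j=W_{j,-j}$ and $w_0=w_\ell=0$, the system (14) is

$$z_{j+1}=z_j\ \ (1\le j<\ell),\qquad w_1=z_1,\qquad w_j=w_{j-1}\ \ (2\le j\le\ell).$$

It has only the zero solution. Hence $D\Phi$ is invertible almost everywhere, as required.

*Conclusion.* Almost every $A$ has distinct eigenvalues and satisfies $\tilde A_k\notin\mathcal N$ for all $k\ge1$. The row-cyclic method with $|\theta|\le\pi/4$ converges to a diagonal matrix [2]. By (8), $\tilde A_k$ enters the neighbourhood from Step 3 and so has order $\rho_m$. By (8) again, so does $A_k$. ∎

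### 4.3 Arbitrary cyclic orderings

For other orderings we exclude cancellation by positivity. Given a starting metric, call an ordered pair $(p,q)$ *active* if, at some step at $pq$, the index $q$ splits a pair $pr$.

**Lemma 4.** *Let the starting metric satisfy $Ud\ge2d$. Suppose there are signs $\eta_p$ such that $\eta_p\ne\eta_q$ for every active $(p,q)$ with $p<q$. Then $\lambda_p=-\eta_p2^{-p}$ defines a $\rho(\mathcal O)$-slow parameter.*

*Proof.* Choose complex $\gamma_p$ with $\gamma_p^2=\eta_p$ and write $\alpha_{pq}=\gamma_p\gamma_q\omega_{pq}$. The update (6) adds $\omega_{pq}\omega_{qr}\,\eta_q/(\lambda_p-\lambda_q)$ to $\omega_{pr}$. For every active pair, $\eta_q/(\lambda_p-\lambda_q)\ge1$. Starting from $\omega=\mathbf 1$, all $\omega_e$ therefore remain nonnegative.

We claim that $\omega_e\ge1$ whenever $e$ is not split. Consider the step at $pq$. Since $U^{k+1}d\ge2U^kd$, the pair $pq$ is not split before the step. It is split afterwards.

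Suppose that another pair ceases to be split. We may write it as $pr$, with $q$ the only index that split it. If an index $l$ split $qr$, then $l\ne p$ and

$$d_{pl}+d_{lr}\le d_{pq}+d_{ql}+d_{lr}=d_{pr},$$

so $l$ would also split $pr$. Hence $qr$ is not split. By induction $\omega_{pq},\omega_{qr}\ge1$, and the new $\omega_{pr}$ is at least $1$. This proves the claim. A shortest pair is never split, so Lemma 3 applies. ∎

**Theorem 4.** *For every $\epsilon>0$ there is an $m_0$ with the following property. Let $m\ge m_0$ and let $\mathcal O$ be any cyclic ordering. For almost every real symmetric matrix in a neighbourhood of the diagonal matrices with distinct entries, the Jacobi method has lower order greater than $2$ and upper order at most $2+\epsilon$.*

*Proof.* The lower bound follows from Theorem 1 and Lemma 1. By Lemma 2, it remains to find one $(2+\epsilon)$-slow $\lambda$. The matrices whose off-diagonal entries are supported on a given subset of the indices form an invariant set. We may therefore pass to the ordering induced on any subset.

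Colour each triple $i<j<k$ by the order of its three pairs. Ramsey's theorem [13] gives a monochromatic subset whose size tends to infinity with $m$. We rename it $\{1,\dots,m\}$, reversing the labels if necessary, and obtain one of three cases. In the last two we verify the hypothesis of Lemma 4 for large $m$, which suffices by Lemma 1(b).

*Case 1: the order is $ij,ik,jk$.* Intersecting pairs are ordered as in the row-cyclic method, so the two sweeps coincide. Theorem 3 supplies an orbit of order $\rho_m$, and $\rho_m\to2$.

In the remaining cases we use the following observation. A splitting is created only by a minimizer in (1). It produces one active pair, at the next step on one of the other two sides of its triangle, and then disappears.

*Case 2: the order is $ik,jk,ij$.* Start with $d_{jm}=2$ for all $j<m$ and $d_e=3$ otherwise. No pair is split, and $(2,d)$ is feasible. For $j<k$, the vector $d'=Ud$ satisfies

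$$d'_{jk}=\min\Big\{\min_{j<l<k}(d_{jl}+d_{lk}),\ \min_{h<j}(d'_{hk}+d_{hj}),\ \min_{l>k}(d'_{jl}+d'_{kl})\Big\}.$$

The three kinds of minimizers produce the active pairs $(k,l)$, $(j,h)$ and $(j,l)$. Only the last is increasing.

The inequalities $d_{jm}<d_{jk}$ for $j<k<m$ pass from $d$ to $d'$. Indeed, by induction upwards in $j$ and downwards in $k$,

$$d_{jl}+d_{lk}>d_{jl}+d_{lm}\ge d'_{jm},\qquad d'_{hk}+d_{hj}>d'_{hm}+d_{hj}\ge d'_{jm},\qquad d'_{jl}+d'_{kl}>d'_{jm}.$$

Thus in every sweep, a minimizer of the third kind has $l=m$. We take $\eta_m=-1$ and all other signs positive.

*Case 3: the order is $jk,ij,ik$.* Start with the eigenvector $w$ from Lemma 1, normalized by $\min w=1$. Here $o(1)$ refers to $m\to\infty$, so $\rho=2+o(1)$, and we may assume $\rho\le3$. For $j<k$,

$$w_{jk}=\min\Big\{\min_{h<j}\frac{w_{hj}+w_{hk}}\rho,\ \min_{j<l<k}(w_{jl}+w_{lk}),\ \min_{l>k}\Big(\frac{w_{jl}}\rho+w_{kl}\Big)\Big\}.\tag{15}$$

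The corresponding active pairs are $(j,h)$, $(k,l)$ and $(j,l)$. By periodicity, this includes those arising from the initial splittings.

Put $\nu_j=\max_{k>j}w_{jk}$ and $\nu_m=1$. We show that every minimizer of the third kind satisfies $\nu_j>5/4\ge\nu_l$. We can then take $\eta_p=1$ exactly when $\nu_p>5/4$. The first inequality follows from $w_{jk}\ge1+1/\rho$. For the second we estimate $w$ from both sides. Note that (15) gives

$$\nu_j\le\tfrac12(w_{hj}+\nu_h)\le\nu_h\qquad(h<j<m).\tag{16}$$

*Upper estimate.* If $w_{jk}=1+o(1)$, its minimizer is of the first kind, and $w_{hj}\le\rho w_{jk}-1$. Start at a smallest entry and repeat this $2t$ times, where $t\to\infty$ and $9^t(\rho-2)\to0$. We obtain indices $h_0>\dots>h_{2t}$ with $w_{h_{r+1}h_r}=1+o(1)$ uniformly in $r$.

Put $v=h_t$. Using (16) along $h_{2t},\dots,h_t$ gives $\nu_v=1+o(1)$. For $j<v$, iterating $w_{jh_r}\le\frac12w_{jh_{r-1}}+w_{h_rh_{r-1}}$ over $1\le r\le t$ gives $w_{jv}\le2+o(1)$. Taking $l=v$ in (15) now yields

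$$w_{jk}\le1+\min\{\nu_k,2\}+o(1)\qquad(j<k<v),\tag{17}$$

as well as $w_{jk}\le3+o(1)$ for $j<v<k$. In particular $\nu_1\le3+o(1)$.

*Lower estimate.* We claim that

$$w_{jk}\ge y_{jk}-o(1),\qquad y_{jk}:=\min\{\nu_j,\,1+\nu_k,\,3\}.\tag{18}$$

Replace $w$ by $y$ and $\rho$ by $2$ on the right side of (15). Every expression is then at least $y_{jk}$. For the first two kinds, this follows from the monotonicity of $\nu$. An expression of the third kind is at least $\frac12\min\{\nu_j,2\}+\min\{\nu_k,2\}\ge y_{jk}$.

Let $c=\min_e w_e/y_e\in[\frac13,1]$, and call $e$ *extremal* if $w_e=cy_e+o(1)$. For an extremal pair $jk$, the preceding inequalities have two consequences. Both pairs in a minimizing expression of (15) are extremal, and the corresponding expression in $y$ equals $y_{jk}+o(1)$.

In the second and third kinds, one of these two pairs has a $w$-value at most $w_{jk}-1/3$. After boundedly many such moves we therefore reach an extremal $jk$ with a minimizer $h$ of the first kind. Then $y_{hj}=y_{jk}+o(1)\le\nu_j+o(1)$. Since $\nu_h\le3+o(1)$, this forces $\nu_h=\nu_j+o(1)$. By (16),

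$$w_{hj}\ge2\nu_j-\nu_h\ge y_{hj}-o(1).$$

As $hj$ is extremal, $c=1-o(1)$, and (18) follows.

Finally, suppose that $l$ is a minimizer of the third kind for $jk$ and that $\nu_l>5/4$. Then $k<l<v$, and (18) gives

$$w_{jk}\ge\tfrac12\min\{\nu_j,\tfrac94\}+\min\{\nu_k,\tfrac94\}-o(1).$$

If $\nu_j\ge9/4$, this contradicts (17). Otherwise it gives $w_{jk}\ge\frac12\nu_j+\frac54-o(1)\ge\nu_j+\frac18-o(1)$, contradicting the definition of $\nu_j$. ∎

*Remark 2.* For JMD, Theorem 2 identifies the order for every cyclic ordering. For the eigenvalue method, we have identified it for the row-cyclic ordering and for orderings satisfying the hypothesis of Lemma 4. Whether it equals $\rho(\mathcal O)$ for every $\mathcal O$ is not decided here.
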